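# A Sharp Convergence Condition for a Ratio-Test Descent Algorithm in Finite-Dimensional Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the trust-region-like method of Fukushima, Haddou, Nguyen, Strodiot and Sugimoto for minimizing the sum of a continuously differentiable convex function and a closed proper convex function. The method divides its regularization parameter by $\gamma>1$ whenever the ratio of actual to predicted decrease exceeds $\mu_2$. We prove that, when no positive lower bound is imposed on this parameter, the iterates converge on every solvable problem in $R^N$, $N\ge2$, if and only if $\gamma(1-\mu_2)\le1$. Beyond this threshold they can oscillate or tend to infinity, although the objective values still tend to the minimum. The same threshold governs the multipliers of the associated parallel decomposition algorithm, under the usual relative interior assumption. In Hilbert space, the condition does not ensure weak convergence when the acceptance threshold is small.

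**Key Words** Proximal gradient method, trust region method, unbounded step-sizes, convergence of iterates, nested convex sets, decomposition.

**Abbreviated Title** Sharp condition for a descent algorithm

## 1. Introduction

Adaptive first-order methods enlarge their step-size when the last step has gone well. In this paper, we determine how fast a classical method of this kind may do so. The problem is

$$\text{(P)}\qquad \text{minimize}\quad \Phi(y)=f(y)+g(y)\quad\text{over}\quad y\in R^N,$$

where $f:R^N\to R$ is convex and continuously differentiable and $g:R^N\to R\cup\{+\infty\}$ is closed proper convex.

The method of Fukushima, Haddou, Nguyen, Strodiot and Sugimoto [9] computes a proximal gradient step with step-size $1/\lambda_k$, together with the ratio $q_k$ of the actual to the predicted decrease. Its parameters are $0<\mu_0<\mu_1<\mu_2<1$ and $\gamma>1$. The step is accepted if $q_k>\mu_0$. The number $\lambda_k$ is multiplied by $\gamma$ if $q_k\le\mu_1$, and divided by $\gamma$ if $q_k>\mu_2$. Closely related mechanisms appear in the later methods ProxDescent [11] and R2 [1].

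Nothing in this rule prevents $\lambda_k$ from tending to zero. The convergence theorems of [9] assume that $\lambda_k$ is bounded away from zero, and both [9] and [11] propose a floor $\lambda_k\ge\underline\lambda>0$. With a floor, the usual quasi-Fejér argument shows that the iterates converge on every solvable problem, whatever the parameters. A floor has a price, however: on a function as simple as $y^4$, it forces sublinear convergence on every nonterminating run. It is thus natural to ask whether the iterates of the method as originally stated, without a floor, converge.

We show that they converge on every solvable problem in $R^N$, $N\ge2$, if and only if

$$\gamma(1-\mu_2)\le1. \tag{1.1}$$

For example, with $\mu_2=3/4$ the factor $\gamma=4$ is safe and no larger factor is. The parameters $\mu_0$ and $\mu_1$ play no role. More generally, for the class of rules $\lambda_{k+1}=\omega(q_k)\lambda_k$ defined in Section 2, the exact condition is that $\omega(q)\ge1-q$ for all accepted ratios $q$. Sufficiency requires neither a Lipschitz gradient nor bounded level sets. Necessity is shown by examples in the plane, and by examples with Lipschitz gradient in a dimension depending on the rule. Finite dimension is essential: for any $\gamma,\mu_1,\mu_2$ and all sufficiently small $\mu_0$, the iterates can fail to converge weakly in $\ell^2$.

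Earlier results on convergence of proximal gradient iterates control the steps in other ways. Bello Cruz and Nghia [4] and Salzo [15] dispense with Lipschitz continuity of $\nabla f$, and [15] covers a test based on the predicted decrease, but their step-sizes are bounded above. Nesterov [13] lets the step-size grow, but tests the linearization error of $f$ against $\lambda_k\|d^k\|^2/2$, where $d^k$ is the step. This makes the iterates Fejér monotone. The ratio test compares the same error with the predicted decrease, which can be far larger than $\lambda_k\|d^k\|^2$ when $g\ne0$. The adaptive methods of [10, 12, 17] also allow growing step-sizes, under local Lipschitz assumptions, with rules designed to decrease a Lyapunov function. Cristofari [8] proves convergence of the iterates of regularized methods for smooth unconstrained problems with regularization of order at least three. To our knowledge, neither direction of (1.1) was known.

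Our convergence proof measures progress from a moving point, which stays deep inside the level sets and travels a bounded distance. The idea of following nested convex sets along a short path, by recursion on the dimension and volume counting, comes from convex body chasing [2, 7]. Finite-dimensional geometry is also used in [5], for proximal gradient sequences that are self-contracted. Our examples rely on convex interpolation [3, 16]. They exploit the fact that the method approaches a conditional gradient method as $\lambda_k\to0$; nonconvergence of Frank–Wolfe iterates was shown in [6].

Section 2 states the algorithm and treats the objective values. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 applies the results to the parallel decomposition algorithm of [9], and Section 6 deals with Hilbert space.

## 2. Basic Algorithm

Define the model function

$$\Psi(y;d)=f(y)+\nabla f(y)^Td+g(y+d).$$

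For $\lambda>0$, the function $\frac\lambda2\|d\|^2+\Psi(y;d)$ has a unique minimizer $d$, characterized by

$$-\nabla f(y)-\lambda d\in\partial g(y+d). \tag{2.1}$$

Fix constants $0<\mu_0<\mu_1<1$ and $\gamma_0,\gamma>1$. By an *updating rule* we mean a function $\omega:(-\infty,1]\to[1/\gamma,\infty)$ such that

$$\omega(q)\ge\gamma_0\quad\text{if } q\le\mu_0,\qquad \omega(q)\le1\quad\text{if } q>\mu_1. \tag{2.2}$$

**Algorithm 1.**

**Step 1.** Take $y^1\in\operatorname{dom}g$ and $\lambda_1>0$, and put $k:=1$.

**Step 2.** Let $d^k$ minimize $\frac{\lambda_k}2\|d\|^2+\Psi(y^k;d)$.

**Step 3.** Put $P_k:=\Phi(y^k)-\Psi(y^k;d^k)$. If $P_k=0$, stop.

**Step 4.** Put $q_k:=\{\Phi(y^k)-\Phi(y^k+d^k)\}/P_k$. If $q_k>\mu_0$, iteration $k$ is *accepted* and $y^{k+1}:=y^k+d^k$. Otherwise it is *rejected* and $y^{k+1}:=y^k$. Put $\lambda_{k+1}:=\omega(q_k)\lambda_k$, increase $k$ by one and return to Step 2.

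The method of [9] corresponds to

$$\omega(q)=\begin{cases}\gamma&\text{if } q\le\mu_1,\\ 1&\text{if }\mu_1<q\le\mu_2,\\ 1/\gamma&\text{if } q>\mu_2.\end{cases} \tag{2.3}$$

The condition to be studied is

$$\text{(C)}\qquad \omega(q)\ge1-q\quad\text{for all } q\in(\mu_0,1).$$

For the rule (2.3), it is equivalent to (1.1).

We write $t_k=1/\lambda_k$ and introduce the affine functions

$$\ell_k(z)=(y^{k+1}-y^k)^T(z-y^{k+1}).$$

They vanish identically at rejected iterations. Expanding the squares shows that

$$\ell_k(z)\le\tfrac12\|y^k-z\|^2-\tfrac12\|y^{k+1}-z\|^2. \tag{2.4}$$

**Lemma 2.1** *For each $k$ and each $z\in\operatorname{dom}g$,*

$$(d^k)^T(z-y^k-d^k)\ge t_k\{\Phi(y^k)-P_k-\Phi(z)\}. \tag{2.5}$$

*In particular $\|d^k\|^2\le t_kP_k$. If $P_k>0$, then*

$$(1-q_k)P_k=f(y^k+d^k)-f(y^k)-\nabla f(y^k)^Td^k\ge0. \tag{2.6}$$

**Proof** By (2.1), $-\lambda_kd^k$ is a subgradient of $\Psi(y^k;\cdot)$ at $d^k$. Since $f$ is convex,

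$$\Phi(z)\ge\Psi(y^k;z-y^k)\ge\Psi(y^k;d^k)-\lambda_k(d^k)^T(z-y^k-d^k).$$

This is (2.5), and $z=y^k$ gives the second assertion. Formula (2.6) follows from the definitions and the convexity of $f$. $\square$

Thus $q_k\le1$, and the algorithm stops exactly when $y^k$ solves (P). From now on we consider only runs that do not stop. The next theorem adapts a familiar line search argument (cf. [4, 15]) and holds for every updating rule.

**Theorem 2.2** *The sequence generated by Algorithm 1 satisfies $\Phi(y^k)\to\inf\Phi$.*

**Proof** The values $\Phi(y^k)$ are nonincreasing. Suppose that $\Phi(y^k)\ge\Phi(z)+2\eta$ for some $z$, some $\eta>0$ and all $k$. Let $\mathcal A$ be the set of accepted iterations. Then $\sum_{\mathcal A}P_k<\infty$, so (2.5) gives $\ell_k(z)\ge\eta t_k$ for all large $k\in\mathcal A$. By (2.4), $\sum_{\mathcal A}t_k<\infty$. Hence

$$\sum_{\mathcal A}\|d^k\|\le\sum_{\mathcal A}(t_kP_k)^{1/2}<\infty,$$

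and $y^k$ converges to a point $\bar y$. By lower semicontinuity, $\bar y\in\operatorname{dom}g$.

An accepted iteration multiplies $t_k$ by at most $\gamma$, and a rejected one divides it by at least $\gamma_0$. Therefore $t_k\to0$ along the whole sequence. We have $y^k+d^k=\operatorname{prox}_{t_kg}(y^k-t_k\nabla f(y^k))$. Proximal mappings are nonexpansive, and $\operatorname{prox}_{tg}(\bar y)\to\bar y$ as $t\to0$ for $\bar y\in\operatorname{dom}g$ [15, Fact 2.8]. Thus $d^k\to0$.

Since $t_k\to0$, (2.2) implies that $q_k\le\mu_1$ for infinitely many $k$. Along these indices, (2.6) and the continuity of $\nabla f$ give $P_k/\|d^k\|\to0$. Hence $P_k\to0$ and $\lambda_k\|d^k\|\to0$ along them, and (2.5) yields the contradiction

$$2\eta\le P_k+\lambda_k\|d^k\|\,\|z-y^k-d^k\|\to0.\qquad\square$$

## 3. Convergence of Basic Algorithm

We begin with two lemmas on nested convex sets. The closed unit ball is denoted by $B$.

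**Lemma 3.1** *Let $K_1\supset\cdots\supset K_\nu$ be nonempty compact convex subsets of $R^N$ with $\operatorname{diam}K_1\le D$. There are points $z^i\in K_i$ such that*

$$\sum_{i<\nu}\|z^{i+1}-z^i\|\le(2^{N+1}-2)D$$

*and $\max_{K_i}\ell\le4^N\ell(z^i)$ for every affine function $\ell$ that is nonnegative on $K_i$.*

**Proof** We use induction on $N$, the case $N=0$ being trivial. Put $D_s=2^{-s}D$ and

$$I_s=\{i\mid D_s/2<\operatorname{diam}K_i\le D_s\},\qquad s=0,1,\dots$$

These are consecutive groups of indices. Any remaining sets all equal one singleton, whose element we take as $z^i$.

For a nonempty group $I_s$, choose $a,b$ in its smallest set with $\|a-b\|>D_s/2$. Let $H$ be the hyperplane of points equidistant from $a$ and $b$. Define $z^i$, $i\in I_s$, by applying the induction hypothesis in $H$ to the nonempty sets $K_i\cap H$.

Let $i\in I_s$ and $x\in K_i$. One of the segments $[a,x]$ and $[b,x]$, say the first, meets $H$ at a point $x'=(1-\tau)a+\tau x$. Since $\operatorname{dist}(a,H)>D_s/4$ and $\|x-a\|\le D_s$, we have $\tau\ge1/4$. If $\ell\ge0$ on $K_i$, it follows that $\ell(x)\le4\ell(x')\le4^N\ell(z^i)$.

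The moves within $I_s$ and the move out of it have total length at most $(2^N-2)D_s+D_s$. Summing over $s$ completes the proof. $\square$

**Lemma 3.2** *Let $B\supset K_0\supset\cdots\supset K_\nu$ be nonempty compact convex sets, and let $\epsilon>0$ and $M\ge1$. Let $I$ be the set of $i\ge1$ for which some affine function $\ell$ with $\|\nabla\ell\|\le2$ vanishes at a point of $K_{i-1}$ and satisfies $\epsilon/2\le\ell\le M\epsilon$ on $K_i$. Then*

$$|I|\le2N(7M)^N\log(1+2/\epsilon).$$

**Proof** Put $U_i=K_i+(\epsilon/2)B$ and $\tau=1/(7M)$. For $i\in I$, the function $\ell+\epsilon\|\nabla\ell\|/2$ vanishes at some $x\in U_{i-1}$, and its values on $U_i$ lie in $[\epsilon/2,(M+2)\epsilon]$. It is therefore smaller than $\epsilon/2$ on $x+\tau(U_i-x)$. This set is contained in $U_{i-1}$ and is disjoint from $U_i$. Hence $\operatorname{vol}U_{i-1}\ge(1+\tau^N)\operatorname{vol}U_i$. The result follows from $\operatorname{vol}U_0/\operatorname{vol}U_\nu\le(1+2/\epsilon)^N$ and $\log(1+\tau^N)\ge\tau^N/2$. $\square$

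In the rest of this section, we assume that (C) holds and that (P) has a solution. After a translation and the addition of a constant, a given solution is the origin and $\Phi(0)=0$. The letters $C,C_1,C_2$ denote constants, at least equal to one, that depend only on $N$, $\gamma$ and $\mu_0$. Put

$$e_k=\Phi(y^k)>0,\qquad w_k=t_ke_k,\qquad r_k=\begin{cases}t_k(e_k-P_k)&\text{if $k$ is accepted},\\0&\text{otherwise},\end{cases}$$

and $r_k^\pm=\max\{\pm r_k,0\}$. Then $r_k\le w_k$, and by (2.5),

$$\ell_k(z)\ge r_k-t_k\Phi(z)\quad\text{for all $k$ and all } z\in\operatorname{dom}g. \tag{3.1}$$

In view of (2.4), every solution $z$ satisfies

$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2-2r_k. \tag{3.2}$$

Our aim is thus to show that $\sum r_k^-<\infty$. The next lemma shows that negative values of $r_k$ use up $w_k$, which can be replenished only by positive values of $r_k$. We shall then bound the total replenishment geometrically.

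Call an accepted iteration *long* if $P_k\ge e_k/2$, and *short* otherwise. With $\beta=1-\mu_0/2$, we have

$$e_{k+1}\le\beta e_k\quad\text{if $k$ is long},\qquad r_k>w_k/2\quad\text{if $k$ is short}. \tag{3.3}$$

In particular, $r_k$ can be negative only at long iterations.

**Lemma 3.3** *For each $k$, we have $\mu_0r_k^-\le w_k$ and*

$$w_{k+1}\le w_k+\gamma r_k^+-\mu_0r_k^-.$$

*If $k$ is short, then also $w_{k+1}\le2\gamma r_k$.*

**Proof** At a rejected iteration, $r_k=0$ and $w_{k+1}\le w_k$. At an accepted iteration,

$$w_{k+1}=\frac{(1-q_k)w_k+q_kr_k}{\omega(q_k)}, \tag{3.4}$$

and the numerator equals $t_ke_{k+1}\ge0$. If $r_k\ge0$, then (C) and $\omega\ge1/\gamma$ give $w_{k+1}\le w_k+\gamma r_k$. If $r_k<0$, the nonnegativity of the numerator gives $q_k<1$ and $\mu_0r_k^-\le w_k$. Then (C) yields

$$w_{k+1}\le w_k+\frac{q_k}{1-q_k}r_k\le w_k-\mu_0r_k^-.$$

The last assertion follows from $w_{k+1}\le\gamma w_k$ and (3.3). $\square$

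Fix an integer $T\ge1$. Divide $\{1,\dots,T-1\}$ into consecutive *blocks*, beginning a block at $k=1$ and at each long iteration. Let $\rho_j$ be the largest value of $r_k^+$ in the $j$th block, and put

$$E=\|y^1\|^2+w_1,\qquad R_T=\sum_j\rho_j,\qquad A_T=\frac2{\mu_0}(E+2\gamma R_T).$$

If the $j$th block begins at $b$, then every $k$ in it satisfies

$$w_{k+1}\le w_b-\mu_0r_b^-+2\gamma\rho_j.$$

Indeed, this holds for $k=b$ by Lemma 3.3. It is preserved by rejected iterations, and it holds at short iterations because $w_b-\mu_0r_b^-\ge0$. Adding over the blocks gives

$$w_k+\mu_0\sum_{i<k}r_i^-\le w_1+2\gamma R_T\qquad(k\le T).$$

Together with (3.2), this shows that

$$w_k\le A_T,\qquad \|y^k\|^2\le A_T,\qquad\sum_{i<k}r_i^-\le A_T\qquad(k\le T). \tag{3.5}$$

By the definition of $A_T$, at most $1/\epsilon$ blocks can have $\rho_j\ge\epsilon A_T$. The key point is that finite dimension improves the exponent.

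**Lemma 3.4** *For $0<\epsilon\le1$, the number of blocks with $\rho_j\ge\epsilon A_T$ is at most $C\epsilon^{-(N+1)/(N+2)}$.*

**Proof** Replacing $f$, $g$ and $\lambda_k$ by $f(\sqrt{A_T}\,\cdot)$, $g(\sqrt{A_T}\,\cdot)$ and $A_T\lambda_k$, we may assume that $A_T=1$. Then $y^1,\dots,y^T\in B$.

In each block in question, choose an index $k$ with $r_k\ge\epsilon$. Let

$$L=1+\lceil\log(2/\epsilon)/\log(1/\beta)\rceil.$$

Retain the first chosen index and every $L$th one after it, and call the retained indices $k_1<\cdots<k_\nu$. The number to be estimated is at most $L\nu$. At least $L-1$ long iterations lie strictly between $k_i$ and $k_{i+1}$, so $e_{k_{i+1}}\le\epsilon e_{k_i}/2$. Define

$$K_0=B,\qquad K_i=\{z\in B\mid\Phi(z)\le\epsilon e_{k_i}/2\},\quad i=1,\dots,\nu.$$

These are nested compact convex sets containing the origin. The function $\ell_{k_i}$ has gradient of norm at most $2$ and vanishes at $y^{k_i+1}\in K_{i-1}$. By (3.1) and (3.5),

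$$\ell_{k_i}\ge\epsilon-\epsilon w_{k_i}/2\ge\epsilon/2\quad\text{on } K_i. \tag{3.6}$$

Take $z^i\in K_i$ from Lemma 3.1 with $D=2$, and put $k_0=0$. We add the inequalities (2.4), using $z=z^i$ for $k_{i-1}<k\le k_i$. Since $z\mapsto\frac12\|y-z\|^2$ is $2$-Lipschitz on $B$ for $y\in B$, we obtain

$$\sum_{i=1}^\nu\ \sum_{k_{i-1}<k\le k_i}\ell_k(z^i)\le2+2\sum_{i<\nu}\|z^{i+1}-z^i\|\le2^{N+3}. \tag{3.7}$$

Consider a term with $k_{i-1}<k<k_i$. It is zero if $k$ is rejected. If $k$ is short, it is at least $w_k/2-\epsilon w_k/2\ge0$, by (3.1) and (3.3). If $k$ is long, then (3.1) and $w_k\le1$ give

$$\ell_k(z^i)\ge-r_k^--\frac\epsilon2\,\frac{e_{k_i}}{e_k}.$$

By (3.3), the sum of $e_{k_i}/e_k$ over the long iterations $k<k_i$ is at most $\beta+\beta^2+\cdots\le2/\mu_0$. Hence (3.5) and (3.7) imply

$$\sum_{i=1}^\nu\ell_{k_i}(z^i)\le2^{N+3}+1+\nu\epsilon/\mu_0.$$

By (3.6) and Lemma 3.1, it follows that

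$$\sum_{i=1}^\nu\max_{K_i}\ell_{k_i}\le C_1(1+\nu\epsilon).$$

Given $M\ge1$, this inequality bounds the number of $i$ with $\max_{K_i}\ell_{k_i}>M\epsilon$. Lemma 3.2 bounds the number of the others. Thus

$$\nu\le\frac{C_1}{M\epsilon}+\frac{C_1\nu}M+2N(7M)^N\log(1+2/\epsilon).$$

Choose $M=2C_1\epsilon^{-1/(N+1)}$. The second term is then at most $\nu/2$, and we get

$$L\nu\le C\epsilon^{-N/(N+1)}\log^2(2/\epsilon).$$

Since $N/(N+1)<(N+1)/(N+2)$, the logarithms can be absorbed. $\square$

We can now prove the convergence theorem.

**Theorem 3.5** *Suppose that the updating rule satisfies* (C) *and that problem* (P) *in $R^N$ has a solution. Then the sequence $\{y^k\}$ generated by Algorithm 1 converges to a solution. Moreover, for every solution $z$ and every $k$,*

$$\|y^k-z\|^2+\frac{\Phi(y^k)-\Phi(z)}{\lambda_k}\le C\left\{\|y^1-z\|^2+\frac{\Phi(y^1)-\Phi(z)}{\lambda_1}\right\}, \tag{3.8}$$

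*where $C$ depends only on $N$, $\gamma$ and $\mu_0$.*

**Proof** Normalize $z=0$ and $\Phi(0)=0$ as above. Put

$$\sigma_T=\max\{E,r_1,\dots,r_{T-1}\}.$$

Then $\rho_j\le\sigma_T\le A_T$, and Lemma 3.4 gives

$$\frac{R_T}{A_T}=\int_0^{\sigma_T/A_T}\#\{j\mid\rho_j\ge\epsilon A_T\}\,d\epsilon\le C\left(\frac{\sigma_T}{A_T}\right)^{1/(N+2)}.$$

If $2\gamma R_T\ge E$, the left-hand side is at least $\mu_0/(8\gamma)$. Otherwise $A_T\le4E/\mu_0$. In both cases,

$$A_T\le C_2\sigma_T. \tag{3.9}$$

It remains to bound $\sigma_T$. Note that $\sigma_1=E$, and that $\sigma_{k+1}\le C_2\sigma_k$ because $r_k\le w_k\le A_k$. Call $k$ a *record* if $r_k>\sigma_k$. At a record $\sigma_{k+1}=r_k$, so (3.5) and (3.9) show that $w_k$, $\|y^k\|^2$ and $\|y^{k+1}\|^2$ are at most $C_2r_k$. In particular, the point $u^k=y^{k+1}/\sqrt{r_k}$ lies in $\sqrt{C_2}\,B$.

Let $k<j$ be records with $r_j\ge4C_2^2r_k$, and put $x=\sqrt{r_k}\,u^j$. By convexity and monotonicity of the values,

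$$t_k\Phi(x)\le t_k\sqrt{r_k/r_j}\;e_{j+1}\le\frac{w_k}{2C_2}\le\frac{r_k}2.$$

Hence (3.1) gives

$$\frac{r_k}2\le\ell_k(x)\le\|y^{k+1}-y^k\|\sqrt{r_k}\,\|u^j-u^k\|\le2\sqrt{C_2}\,r_k\|u^j-u^k\|.$$

Thus $\|u^j-u^k\|\ge1/(4\sqrt{C_2})$. By comparison of volumes, $\sqrt{C_2}\,B$ contains at most $J=\lceil(1+8C_2)^N\rceil$ points with this mutual separation.

Put $\Lambda=4C_2^3$. If some $\sigma_T$ exceeded $\Lambda^JE$, each of the intervals $(\Lambda^iE,\,C_2\Lambda^iE]$, $i=0,\dots,J$, would contain the value $r_k$ of a record. This would give $J+1$ separated points. Therefore $\sigma_T\le\Lambda^JE$ for all $T$.

Now (3.5) and (3.9) yield (3.8) and $\sum r_k^-<\infty$. The sequence $\{y^k\}$ is bounded, and it has an accumulation point $\bar y$, which is a solution by Theorem 2.2 and lower semicontinuity. By (3.2),

$$\|y^j-\bar y\|^2\le\|y^k-\bar y\|^2+2\sum_{i\ge k}r_i^-\qquad(j\ge k).$$

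Hence $y^k\to\bar y$. $\square$

## 4. Sharpness of the Condition

The examples are built by prescribing values and gradients. The following lemma is known [3, 16]. We include its short proof, which is also valid in Hilbert space.

**Lemma 4.1** *For a family of points $x^k$, numbers $\varphi_k$ and vectors $a^k$, put*

$$D_{jk}=\varphi_j-\varphi_k-(a^k)^T(x^j-x^k).$$

*If $D_{jk}\ge c\|a^j-a^k\|^2$ for some $c>0$ and all $j,k$, then there is a convex function $\phi$ with Lipschitz gradient such that $\phi(x^k)=\varphi_k$ and $\nabla\phi(x^k)=a^k$. If $D_{jk}\ge c(\|a^j-a^k\|^2+\|x^j-x^k\|^2)$, then $\phi$ can be taken strongly convex.*

**Proof** Let $L=1/(2c)$ and

$$\psi(u)=\sup_k\left\{\varphi_k+\frac{\|a^k\|^2}{2L}+(a^k)^T(u-x^k)\right\}.$$

At $u^j=x^j-a^j/L$, the $j$th term exceeds the $k$th by $D_{jk}-c\|a^j-a^k\|^2\ge0$. Thus $\psi$ is closed proper convex and $a^j\in\partial\psi(u^j)$. The Moreau envelope $\phi(x)=\min_u\{\psi(u)+\frac L2\|x-u\|^2\}$ is convex with Lipschitz gradient. For $x=x^j$ the minimum is attained at $u^j$, which gives the required value and gradient.

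For the last assertion, let $c'=\min\{c,1\}$ and subtract from the data the values and gradients of $\frac{c'}2\|x\|^2$. The new data satisfy the first hypothesis with $c/4$ in place of $c$. Interpolate them and add the quadratic back. $\square$

The next lemma shows that, if $\lambda_k$ decreases faster than the slack in the subgradient inequalities of $g$, then an additional coordinate can be moved almost at will.

**Lemma 4.2** *Let $q\in(\mu_0,1)$ and $\omega(q)<\theta<1$. Let $\phi:R^n\to R$ be convex and continuously differentiable, and let $\{h^k\}_{k\ge0}\subset R^n$ and $\{g_k\}_{k\ge1}\subset R$ tend to zero. Suppose that, for some $c>0$ and all distinct $j,k\ge1$,*

$$g_j-g_k+\nabla\phi(h^{k-1})^T(h^j-h^k)\ge c\,\theta^k, \tag{4.1}$$

$$\frac{\phi(h^k)+g_k-\phi(h^{k+1})-g_{k+1}}{g_k-g_{k+1}-\nabla\phi(h^k)^T(h^{k+1}-h^k)}=q. \tag{4.2}$$

*Let $\{s_k\}$ be any bounded real sequence, or let $s_k=k$. Put $f(s,h)=\phi(h)$. Then there are a closed proper convex function $g$ on $R^{1+n}$ and $\lambda_1>0$ such that the origin solves* (P) *and Algorithm 1 generates $y^k=(s_k,h^k)$. If $\{s_k\}$ is bounded, $\operatorname{dom}g$ can be taken bounded.*

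**Proof** Put $y^0=(0,h^0)$, $\lambda_k=\lambda_0\,\omega(q)^k$ and

$$b^k=-\nabla f(y^{k-1})-\lambda_{k-1}(y^k-y^{k-1}),\qquad g(y)=\sup_{k\ge1}\{g_k+(b^k)^T(y-y^k)\}.$$

For either choice of $\{s_k\}$, there is $c'>0$ such that $(y^k-y^{k-1})^T(z-y^k)\ge-c'k$ for all $k\ge1$ and all $z\in\{0,y^1,y^2,\dots\}$. Let $(z,\zeta)$ be either $(y^j,g_j)$ with $j\ne k$, or $(0,0)$. By (4.1), or by its limit as $j\to\infty$,

$$\zeta-g_k-(b^k)^T(z-y^k)\ge c\,\theta^k-c'k\lambda_{k-1}.$$

Since $\omega(q)<\theta$, a small $\lambda_0>0$ makes the right-hand side nonnegative for all $k$. Then $g(y^k)=g_k$, $b^k\in\partial g(y^k)$ and $g(0)\le0$.

By (2.1), $y^{k+1}-y^k$ solves the subproblem at $(y^k,\lambda_k)$. Its predicted decrease is the denominator in (4.2), which is positive by (4.1), and its ratio is $q$. The step is therefore accepted, and the next parameter is $\lambda_{k+1}$. By Theorem 2.2, $\inf\Phi=\lim\Phi(y^k)=\phi(0)\ge\Phi(0)$, so the origin is a solution.

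In the bounded case, these conclusions are unaffected if we add to $g$ the indicator function of a closed ball containing the origin and all $y^k$. $\square$

**Theorem 4.3** *Suppose that the updating rule violates* (C). *Let $\{s_k\}$ be any bounded real sequence, or let $s_k=k$. Then there are a solvable problem* (P) *and initial data for which the first coordinate of $y^k$ equals $s_k$ for all $k$. The problem can be chosen in either of the following ways:*

(a) *$N=2$ and $f(s,h)=|h|^p/p$ for some $p\in(1,2)$;*

(b) *$N$ depends only on the rule and $f(s,h)=\phi(h)$, where $\phi$ is strongly convex with Lipschitz gradient.*

*If $\{s_k\}$ is bounded, $\operatorname{dom}g$ can be taken bounded.*

**Proof** Fix $q\in(\mu_0,1)$ with $\omega(q)<1-q$, and choose numbers $\theta_\pm$ with

$$\omega(q)<\theta_-<1-q<\theta_+<1.$$

In each case we verify the hypotheses of Lemma 4.2.

(a) For $0<\rho<1$ and $p>1$, take

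$$\phi(h)=|h|^p/p,\qquad h^k=(-\rho)^k,\qquad g_k=\rho^{1-p}\phi(h^k),\qquad\theta=\rho^p.$$

Since $\phi'(h^{k-1})=-\rho^{1-p}\phi'(h^k)$, the left-hand side of (4.1) equals

$$\rho^{1-p}\theta^k\{\phi(x)-\phi(1)-\phi'(1)(x-1)\},\qquad x=(-\rho)^{j-k}.$$

For $j\ne k$, these numbers $x$ stay away from $1$. Thus (4.1) follows from the strict convexity of $\phi$. The left-hand side of (4.2) equals

$$\frac{(1+\rho^{1-p})(1-\rho^p)}{\rho^{1-p}(1-\rho^p)+p(1+\rho)},$$

which reduces to $1-\rho$ at $p=1$. For $p>1$ close to $1$, we have $\theta_-^p>\omega(q)$, and the intermediate value theorem gives $\rho\in(\theta_-,\theta_+)$ for which this expression equals $q$. Then $\theta>\omega(q)$, as required.

(b) The expression

$$\frac{(1-\delta)(1-\theta^2)}{(1-\delta)(1-\theta)+2\theta} \tag{4.3}$$

reduces to $1-\theta$ at $\delta=0$. We may therefore choose $\delta\in(0,1/2)$ and $\theta\in(\theta_-,\theta_+)$ for which it equals $q$. Take $n\ge2$ with $\theta^{n/2}\le\delta/2$. Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the standard basis of $R^n$, and put $v^k=\theta^{k/2}\mathbf e_{k\bmod n}$ for $k\ge-1$. Consecutive vectors $v^k$ are orthogonal, and

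$$0\le(v^j)^Tv^k\le\frac\delta2\,\theta^{\min\{j,k\}}\qquad(j\ne k).$$

Define

$$h^k=v^k-v^{k-1},\qquad\varphi_k=(1-\delta)\theta^k,\qquad g_k=(1-\delta)\theta^{k-1}.$$

For the data $(h^k,\varphi_k,v^k)$, $k\ge0$, and for $j\ne k$, we have

$$D_{jk}=(1-\delta)\theta^j+\delta\theta^k-(v^k)^Tv^j+(v^k)^Tv^{j-1}\ge\frac\delta2\,\theta^{\min\{j,k\}}.$$

Both $\|v^j-v^k\|^2$ and $\|h^j-h^k\|^2$ are bounded by a constant multiple of $\theta^{\min\{j,k\}}$. Lemma 4.1 thus provides a strongly convex $\phi$ with Lipschitz gradient such that $\phi(h^k)=\varphi_k$ and $\nabla\phi(h^k)=v^k$. The left-hand side of (4.1) is

$$(1-\delta)\theta^{j-1}+\delta\theta^{k-1}+(v^{k-1})^Tv^j-(v^{k-1})^Tv^{j-1}\ge\frac\delta2\,\theta^{\min\{j,k\}-1}\ge\frac\delta2\,\theta^k.$$

Finally, $(v^k)^T(h^{k+1}-h^k)=-2\theta^k$, so the left-hand side of (4.2) equals (4.3). $\square$

Since variables on which $f$ and $g$ do not depend can be added to example (a), Theorems 3.5 and 4.3 give the following characterization.

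**Corollary 4.4** *Let $N\ge2$. The iterates of Algorithm 1 converge for every solvable problem* (P) *in $R^N$ and all initial data if and only if* (C) *holds. The same is true with "converge" replaced by "are bounded". For the rule* (2.3), *the condition is $\gamma(1-\mu_2)\le1$.*

The dimension in Theorem 4.3(b) depends on the rule. We do not claim that (C) is necessary when the dimension is fixed and $\nabla f$ is also required to be Lipschitz.

## 5. Parallel Decomposition Algorithm

The method of [9] was designed for the problem

$$\text{(Q)}\qquad\text{minimize}\quad f_0(x)+\sum_{i=1}^mf_i(x)\quad\text{over}\quad x\in R^n.$$

Here $f_0:R^n\to R$ is differentiable and strongly convex with modulus $\alpha$, the functions $f_1,\dots,f_m$ are closed proper convex, and $\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)\ne\emptyset$. Algorithm 2 of [9] is Algorithm 1 applied to the dual problem

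$$\text{(D)}\qquad\text{minimize}\quad\Phi(y)=f_0^*(y_1+\cdots+y_m)+\sum_{i=1}^mf_i^*(-y_i),$$

with the first term as the differentiable part. Its primal iterate is $x^k=\nabla f_0^*(y_1^k+\cdots+y_m^k)$, and its subproblem separates into the $m$ problems

$$\text{minimize}\quad\frac{\lambda_k}2\|d_i\|^2+(x^k)^Td_i+f_i^*(-y_i^k-d_i)\quad\text{over}\quad d_i\in R^n. \tag{5.1}$$

Theorem 4.1 of [9] proves convergence of $\{x^k\}$ when $\lambda_k$ is bounded away from zero and a certain bounded selection of subgradients exists. Neither assumption is needed, and the behavior of the multipliers is decided by (1.1).

**Theorem 5.1** *Let Algorithm 1 with the rule* (2.3) *be applied to* (D), *under the above assumptions on* (Q).

(i) *For all parameter values, $\{x^k\}$ converges to the solution $x^*$ of* (Q).

(ii) *If $\gamma(1-\mu_2)\le1$, then $\{y^k\}$ converges to a solution of* (D).

(iii) *If $\gamma(1-\mu_2)>1$, there are a problem* (Q) *and initial data for which $\{y^k\}$ does not converge. One can take $m=2$, $f_1$ and $f_2$ finite everywhere, and $\nabla f_0$ Lipschitz, with $n$ depending on the parameters.*

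**Proof** Under the relative interior assumption, the subdifferential of the objective of (Q) is the sum of the subdifferentials [14, Theorem 23.8]. Hence there are $y_i^*\in-\partial f_i(x^*)$ with $\sum_iy_i^*=\nabla f_0(x^*)$. By the Fenchel inequality and its equality case, $y^*$ solves (D) and $\min\Phi=-\sum_{i=0}^mf_i(x^*)$. So (ii) follows from Theorem 3.5.

Since $\nabla f_0(x^k)=\sum_iy_i^k$, the Fenchel inequality for $f_1,\dots,f_m$ also gives

$$\Phi(y^k)-\min\Phi\ge f_0(x^*)-f_0(x^k)-\nabla f_0(x^k)^T(x^*-x^k)\ge\frac\alpha2\|x^k-x^*\|^2.$$

So (i) follows from Theorem 2.2.

For (iii), take $f$, $\phi$ and $g$ from Theorem 4.3(b), with $s_k=(-1)^k$ and $\operatorname{dom}g$ bounded. Denote the iterates of that example by $u^k=(s_k,h^k)$. Put $S(s,h)=(-s,h)$ and $\chi(s,h)=s^2/2+2\phi(h/2)$, and define

$$f_0=\chi^*,\qquad f_1(x)=g^*(-x),\qquad f_2(x)=g^*(-Sx).$$

Since $\chi$ is strongly convex with Lipschitz gradient, so is $f_0$. The functions $f_1,f_2$ are finite because $\operatorname{dom}g$ is bounded. The dual objective is $\chi(y_1+y_2)+g(y_1)+g(Sy_2)$.

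At $(y_1,y_2)=(u^k,Su^k)$, we have $\chi(y_1+y_2)=2f(u^k)$ and $x^k=\nabla f(u^k)=Sx^k$. Hence the solutions of (5.1) are $u^{k+1}-u^k$ and $S(u^{k+1}-u^k)$. The actual and predicted decreases are both twice those of the example, so the ratio is unchanged. By induction $y^k=(u^k,Su^k)$ for all $k$, and this sequence does not converge. $\square$

## 6. The Hilbert Space Case

Let $R^N$ now be replaced by a real Hilbert space, with $f$ continuously Fréchet differentiable. Section 2 and formulas (3.2) and (3.4) remain valid with the same proofs. A Lyapunov argument then gives weak convergence, but under a condition on $\mu_0$ rather than $\mu_2$. We show that some restriction on $\mu_0$ is unavoidable.

**Theorem 6.1** *Consider Algorithm 1 with the rule* (2.3) *in Hilbert space.*

(i) *If $\gamma(1-\mu_0)\le1$ and* (P) *has a solution, then $\{y^k\}$ converges weakly to a solution.*

(ii) *For any $\gamma>1$ and $0<\mu_1<\mu_2<1$, there are $\bar q\in(0,\mu_1]$, a solvable problem in $\ell^2$ with $\nabla f$ Lipschitz and $\operatorname{dom}g$ bounded, and initial data such that $\{y^k\}$ does not converge weakly whenever $0<\mu_0<\bar q$.*

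**Proof** (i) At an accepted iteration, $q_k\ge1-1/\gamma$ and $r_k\le w_k$. So (3.4) gives $w_{k+1}\le w_k+(\gamma-1)r_k$, and this also holds at rejected iterations. By (3.2), the sequence

$$\|y^k-z\|^2+\frac{2w_k}{\gamma-1}$$

is nonincreasing for every solution $z$. Thus $\{y^k\}$ is bounded, and subtraction shows that $\langle y^k,z-z'\rangle$ converges for any two solutions $z,z'$. All weak accumulation points are solutions by Theorem 2.2, so they coincide.

(ii) Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$, and let $\theta=1/\gamma$. Put $x_0=1$ and $x_{l+1}=x_l-\tau\gamma^l(1+x_l)$ for $l=0,1$, where $\tau>0$ is so small that

$$x_2>\theta,\qquad\Delta:=x_2+\frac{x_2^2}2-\frac{3\theta}2>0,\qquad1-\frac{\tau\gamma}2>\mu_2.$$

We construct a problem on which the algorithm generates, in lexicographic order,

$$y^{i,l}=(-1)^i\mathbf e_0+x_l\mathbf e_i,\qquad\lambda_{i,l}=\theta^{i+l}/\tau\qquad(i\ge1,\ l=0,1,2).$$

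Choose $M\ge(1+6/\tau)/(1-x_1)$ so large that

$$\bar q:=\frac\Delta{M+x_2+x_2^2-\theta}\le\mu_1.$$

At $y^{i,l}$, prescribe for $f$ the value $\theta^ix_l^2/2$ and the gradient

$$a^{i,l}=\theta^ix_l\mathbf e_i\quad(l=0,1),\qquad a^{i,2}=\theta^i(x_2\mathbf e_i-M\mathbf e_{i+1}).$$

Consider two distinct points $y^{i,l}$ and $y^{j,l'}$. The corresponding quantity $D$ of Lemma 4.1 equals $\theta^i(x_l-x_{l'})^2/2$ if $i=j$, and is at least $(\theta^i+\theta^j)x_2^2/2$ otherwise. The squared difference of the gradients is $O(\theta^{2\min\{i,j\}})$. Hence there is a convex $f$ with Lipschitz gradient that takes these data.

Let $X$ be the closed convex hull of the points $y^{i,l}$, so that $(\operatorname{diam}X)^2\le6$. Put $b=\sum_{i\ge1}\theta^i\mathbf e_i$, and let $g(y)=\langle b,y\rangle$ on $X$ and $g=+\infty$ elsewhere.

First let $l=0$ or $1$. Then

$$-a^{i,l}-\lambda_{i,l}(y^{i,l+1}-y^{i,l})=\theta^i\mathbf e_i.$$

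This vector belongs to $\partial g(y^{i,l+1})$, because $g(y)\ge\theta^i\langle\mathbf e_i,y\rangle$ for all $y$, with equality at $y^{i,l+1}$. So the trial point is $y^{i,l+1}$. The predicted decrease is $\theta^i(1+x_l)(x_l-x_{l+1})$, and (2.6) gives the ratio $1-\tau\gamma^l/2>\mu_2$. The step is accepted and the parameter becomes $\lambda_{i,l+1}$.

Next let $l=2$, and put $y^+=y^{i+1,0}$. Every other point $y=y^{j,l'}$ has $\langle\mathbf e_{i+1},y\rangle\le x_1$. Therefore

$$\langle a^{i,2}+b+\lambda_{i,2}(y^+-y^{i,2}),\,y-y^+\rangle\ge\theta^i\left\{M(1-x_1)-\theta-\frac{6\theta^2}\tau\right\}\ge0.$$

Thus the left-hand side is nonnegative for all $y\in X$, which means that the trial point is $y^+$. The actual decrease is $\theta^i\Delta$ and the predicted decrease is $\theta^i(M+x_2+x_2^2-\theta)$. The ratio is $\bar q\in(\mu_0,\mu_1]$, so the step is accepted and the parameter becomes $\gamma\lambda_{i,2}=\lambda_{i+1,0}$.

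The generated sequence has the two weak accumulation points $\pm\mathbf e_0$. Both solve (P), by Theorem 2.2 and weak lower semicontinuity. $\square$

In particular, Theorem 3.5 cannot be proved by an argument that is valid in all Hilbert spaces. We have not determined the exact set of parameters for which weak convergence always holds there.
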